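# On the dimension of the set of differentiability of α(·)-paraconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\alpha(t)=o(t)$, and suppose that near zero $\alpha(t)/t$ is nondecreasing and $\alpha(t)/t^2$ is nonincreasing. If $\int_0\alpha(t)^2t^{-3}dt$ diverges, we construct on each $\mathbb R^n$, $n\ge2$, a continuous $\alpha(\cdot)$-paraconvex function whose points of differentiability form a set of Hausdorff dimension 1. The example is optimal in two respects. The dimension is never smaller than 1, and if the integral converges, then all such functions are differentiable almost everywhere. For the packing dimension the critical modulus is $t/\sqrt{\log(1/t)}$; the critical case itself is left open. In infinite-dimensional superreflexive spaces the Hausdorff dimension is always infinite.

**Keywords:** paraconvex functions, Fréchet differentiability, Hausdorff dimension, packing dimension, Zygmund class.

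## 1. Introduction

Let $\Omega$ be a nonempty open convex subset of a real Banach space $X$. By a *modulus* we mean a nondecreasing function $\alpha:[0,\infty)\to[0,\infty]$ with $\alpha(t)/t\to0$ as $t\downarrow0$. A function $f:\Omega\to\mathbb R$ is *$\alpha(\cdot)$-paraconvex* if for some $C>0$

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+C\alpha(\|x-y\|)\tag{1.1}$$

for all $x,y\in\Omega$ and $0\le t\le1$. It is *strongly $\alpha(\cdot)$-paraconvex* if the last term can be multiplied by $\min[t,1-t]$. We write $D(f)$ for the set of points of Fréchet differentiability of $f$.

Rolewicz (2002, Theorem 5.11) extended the Asplund theorem by showing that $D(f)$ is residual if $X^*$ is separable and $f$ is continuous and strongly $\alpha(\cdot)$-paraconvex. Refinements were given by Rolewicz (2005) and Zajíček (2008). Tabor and Tabor (2012) constructed paraconvex functions which are not strongly paraconvex. We ask how small $D(f)$ can be, for a given modulus, when the word "strongly" is omitted.

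The closest earlier results concern the small Zygmund class, which locally consists of the continuous functions such that both $f$ and $-f$ satisfy (1.1) with some modulus. On the line such a function may be differentiable only on a null set (Zygmund, 1945), but this set has Hausdorff dimension 1 (Makarov, 1989). Donaire, Llorente and Nicolau (2014) proved that in $\mathbb R^n$ the dimension is at least 1, and found a function of the small Zygmund class for which it equals 1. On the other hand, the two-sided condition implies differentiability almost everywhere unless

$$\int_0^{\delta}\frac{\alpha(t)^2}{t^3}\,dt=\infty\quad\text{for all }\delta>0\tag{1.2}$$

(see Weiss and Zygmund, 1959, and Stein, 1970, Chapter VIII).

One could expect the least possible dimension to decrease gradually from $n$ to 1 as the modulus grows. We show that it drops at once. Call a modulus *regular* if, on some interval $(0,t_0]$, it is finite and positive, $\alpha(t)/t$ is nondecreasing and $\alpha(t)/t^2$ is nonincreasing. Our main result is that dimension 1 occurs for **every** regular modulus satisfying (1.2).

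The idea of adding gradients almost orthogonal to the gradient already constructed, so that their squares accumulate, is due to Donaire, Llorente and Nicolau. To reach a prescribed modulus, we transport the perturbations along the characteristics of a Hamilton–Jacobi operator. The ratio of two consecutive scales can then be chosen independently of the size of the perturbation.

Section 2 collects the tools for finding points of differentiability. The example is constructed in Section 3. In Section 4 we prove, for continuous functions satisfying only the one-sided inequality (1.1), that $D(f)$ has Hausdorff dimension at least 1 in $\mathbb R^n$ and infinite Hausdorff dimension in infinite-dimensional superreflexive spaces. Section 5 shows that (1.2) is necessary also in the one-sided case, and that the packing dimension has a different threshold.

## 2. α(·)-paraconvex functions and flat balls

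In Sections 2, 4 and 5, $\alpha$ is an arbitrary modulus unless stated otherwise, and $f$ is a continuous $\alpha(\cdot)$-paraconvex function on $\Omega$. Dividing $f$ by a constant, we take $C=1$ in (1.1). Adding an affine function does not affect (1.1). All balls considered lie in $\Omega$. Put

$$\omega(t)=\sup_{0<s\le t}\alpha(s)/s .$$

Then $\omega(t)\to0$ as $t\downarrow0$, and for regular $\alpha$ we have $\omega(t)=\alpha(t)/t$ near zero. By (1.1),

$$f(x+h)+f(x-h)-2f(x)\ge-2\alpha(2\|h\|)\ge-4\omega(2\|h\|)\|h\|.\tag{2.1}$$

Thus an upper estimate at $x-h$ gives a lower estimate at $x+h$. In particular we have the following form of a classical remark of Rajchman (see Zygmund, 1945).

**LEMMA 2.1** *If $f\le g$ near $x$, $f(x)=g(x)$ and $g$ is Fréchet differentiable at $x$, then $x\in D(f)$ and $f'(x)=g'(x)$.*

The space $\mathbb R^n$ carries the Euclidean norm $|\cdot|$ and the standard basis $e_1,\dots,e_n$.

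**LEMMA 2.2** *Let $X=\mathbb R^n$, $b\ge0$, and $f(c\pm se_i)\le f(c)+b$ for all $i$. Then*

$$|f(c+h)-f(c)|\le b+(2n+1)\alpha(2s)\quad\text{for }|h|\le s/\sqrt n .$$

*Consequently, $f$ is differentiable wherever all its partial derivatives exist and are finite.*

*Proof.* The point $c+h$ is obtained from the points $c\pm se_i$ by $2n-1$ successive convex combinations of two points at distance at most $2s$. Hence $f(c+h)-f(c)\le b+(2n-1)\alpha(2s)$, and (2.1) gives the lower estimate. For the last assertion subtract the linear function given by the partial derivatives and take $b=o(s)$. ■

Let $\delta>0$ and $\ell\in X^*$. We call the closed ball $B(c,r)$ *$(\delta,\ell)$-flat* if $\omega(r)\le\delta$ and $|f(z)-f(c)-\ell(z-c)|\le\delta r$ for $z\in B(c,r)$. Every sufficiently small ball with a given centre is $(\delta,0)$-flat for some $\delta$.

**PROPOSITION 2.3** *Let the norm of $X$ be Fréchet differentiable, and let $B(c,r)$ be $(\delta,\ell)$-flat. Then there is $y\in D(f)$ such that $\|y-c\|<r/2$ and*

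$$|f(y+h)-f(y)-\ell(h)|\le46\delta\|h\|\quad\text{for }\|h\|\le r/2.\tag{2.2}$$

*In particular, $D(f)$ is dense in $\Omega$.*

*Proof.* We may assume $\ell=0$. Put $\psi(z)=20\delta\|z-c\|^2/r$ and $\zeta=\delta/100$. Take any $p\in X^*$ with $\|p\|\le\delta$; this freedom will be used in Section 4.

By the smooth variational principle of Deville, Godefroy and Zizler (1993), there is a Fréchet differentiable $\phi$ with $|\phi|\le\zeta r$ and $\|\phi'\|\le\zeta$ such that $f-\psi-p-\phi$ attains its maximum over $B(c,r)$ at some point $y$. Comparison with $c$ gives $\psi(y)\le4\delta r$, so $\|y-c\|<r/2$. By Lemma 2.1, $y\in D(f)$ and

$$f'(y)=\psi'(y)+p+\phi'(y).\tag{2.3}$$

Moreover, $f(y+h)-f(y)\le42\delta\|h\|$ for $\|h\|\le r/2$. Together with (2.1) this gives (2.2). ■

**LEMMA 2.4** *Let $B(x_k,r_k)$ be nested balls with $r_{k+1}\le r_k/4$ and common point $x$. Suppose that $\delta_k\to0$, that $(\ell_k)$ converges in $X^*$, and that*

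$$|f(x_{k+1}+h)-f(x_{k+1})-\ell_k(h)|\le\delta_k\|h\|\quad\text{for }\|h\|\le r_k/2.$$

*Then $x\in D(f)$.*

*Proof.* If $r_{k+1}/4\le\|h\|\le r_k/4$, then

$$|f(x+h)-f(x)-\ell_k(h)|\le\delta_k(\|h\|+2r_{k+1})\le9\delta_k\|h\|.\qquad■$$

We denote the Hausdorff and packing dimensions by $\dim_H$ and $\dim_P$. Recall that $\dim_PE$ is the infimum of the numbers $d$ such that $E$ is covered by countably many compact sets of upper box dimension at most $d$ (see Mattila, 1995).

## 3. A function differentiable only on a set of dimension one

For $f:\mathbb R^n\to\mathbb R$ put

$$L(f)=\Big\{x:\ \limsup_{h\to0}\frac{|f(x+h)-f(x)|}{|h|}<\infty\Big\}\supset D(f).$$

**THEOREM 3.1** *Let $n\ge2$ and let $\alpha$ be a regular modulus satisfying (1.2). There is a bounded continuous function $f$ on $\mathbb R^n$ such that $f$ and $-f$ are $\alpha(\cdot)$-paraconvex and*

$$\dim_HL(f)\le1.$$

*Moreover, $L(f)$ meets every hyperplane $x_1=\mathrm{const}$ in a set of Hausdorff dimension zero. If in addition*

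$$\lim_{t\downarrow0}\omega(t)^2\log(1/t)=\infty,\tag{3.1}$$

*then $f$ can be chosen so that also $\dim_PD(f)\le1$.*

Since $L(f)$ is an $F_\sigma$ set, it is then also of the first category.

We first describe one step of the construction. We work in the plane with coordinates $(t,y)$ and put $H(q)=\sqrt{1+q^2}$. Note that $|H'|\le1$, $0<H''\le1$, and $H''(q)$ decreases as $|q|$ increases.

**LEMMA 3.2** *There is an absolute constant $A\ge1$ with the following property. Let $u\in C^\infty(\mathbb R^2)$, $K>0$, $\|\nabla^2u\|\le K$ and $0<\tau\le\lambda\le1/(4K)$. Then there is $w\in C^\infty(\mathbb R^2)$ such that*

(a) *$|w|\le A\lambda$, $|\nabla w|\le A$ and $\|\nabla^2w\|\le A/\tau$;*

(b) *$|w_t+H'(u_y)w_y|\le AK\lambda$;*

(c) *for all intervals $I$ and $J$ of lengths $\tau$ and $\lambda$, respectively, the set*

$$\{y\in J:\ |w_y(t,y)|<1/4\ \text{ for some }t\in I\}$$

*is covered by at most $A$ intervals of length $\tau$.*

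*Proof.* The function $b=H'(u_y)$ is smooth and $K$-Lipschitz, and $|b|\le1$. Let $T=1/(4K)$. For $m\in\mathbb Z$, let $Y_m(t,y)$ be the value at time $mT$ of the solution of $\dot y=b(t,y)$ passing through $(t,y)$. Then $(\partial_t+b\,\partial_y)Y_m=0$. By the variational equation, $1/2\le\partial_yY_m\le2$ for $|t-mT|\le2T$. Define

$$v_m=\operatorname{dist}(Y_m,\lambda\mathbb Z)+\frac\lambda T|t-mT|,\qquad v=\min_m v_m .$$

Choosing $mT$ nearest to $t$, we see that $0\le v\le\lambda$. Hence only the indices with $|t-mT|\le T$ contribute to the minimum, and there are at most three of them. Thus $v$ is locally Lipschitz, and almost everywhere

$$\tfrac12\le|v_y|\le2,\qquad|v_t+bv_y|\le4K\lambda,\qquad|v_t|\le3.\tag{3.2}$$

The first estimate also holds for every fixed $t$ and almost every $y$.

Fix a smooth probability density $\vartheta$ supported in $[-1,1]$. Write $\vartheta_s=s^{-1}\vartheta(\cdot/s)$ and $\kappa=1/(24\|\vartheta'\|_1)<1$. Let $w$ be the convolution of $v$ with $\vartheta_{\kappa\tau}(t)\vartheta_\tau(y)$. Then (a) follows from the bounds on $v$. The kernel is supported within distance $2\tau$ of the origin and $b$ is $K$-Lipschitz, so

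$$|w_t+bw_y|\le4K\lambda+4K\tau .$$

This gives (b).

To prove (c), fix $t_0$. The turning points of each contributing function $v_m(t_0,\cdot)$ are at least $\lambda/4$ apart. On an interval where all these functions are monotone, their minimum has at most one turning point. Hence $v(t_0,\cdot)$ has at most 79 turning points in any interval of length $3\lambda$.

If $y$ is farther than $\tau$ from all turning points, then $|(v(t_0,\cdot)*\vartheta_\tau)'(y)|\ge1/2$. For $|t-t_0|\le\kappa\tau$, the number $w_y(t,y)$ differs from this derivative by at most

$$3\cdot2\kappa\tau\cdot\|\vartheta'\|_1/\tau=1/4 .$$

Dividing $I$ into $\lceil1/\kappa\rceil$ equal parts, we obtain (c). ■

*Proof of Theorem 3.1.* Dilating the variable and multiplying $\alpha$ by a constant, we may assume that the regularity conditions hold on $(0,1]$ and that $\omega(1)\le1/(16A)$.

*Step 1. The parameters.* We choose integers $2\le G_1\le G_2\le\dots$ tending to infinity, and put

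$$k_j=G_1+\dots+G_j,\qquad\tau_0=1,\qquad\tau_j=2^{-k_j},\qquad\lambda_j=\tau_{j-1}/G_j .$$

We also choose amplitudes $a_j>0$. An index $j\ge2$ is called *idle* if $a_j<a_{j-1}/2$, and all other indices are called *active*. We require that

(i) $a_j\le\omega(\tau_j)$, and $a_j/\tau_j$ is nondecreasing;

(ii) $a_j^2/G_j$ is nonincreasing, and $\sum a_j^2=\infty$;

(iii) the sum of $a_j^2$ over the idle indices is finite.

By (1.2), the nonincreasing sequence $\omega(2^{-k})^2$ has infinite sum along every arithmetic progression. Let $G_j$ take the values $2,3,\dots$ in turn, keeping each value until the corresponding terms $\omega(\tau_j)^2$ add up to at least 1. Put $a_j=\omega(\tau_j)$. Then (i) follows from regularity, (ii) is clear, and (iii) holds because the idle terms decrease geometrically.

If (3.1) holds, we make a different choice. Now $k\,\omega(2^{-k})^2\to\infty$, and $k_j\ge j$. Hence we can take $G_1=2$, $G_{j+1}-G_j\in\{0,1\}$, $G_j\to\infty$ slowly enough, and $\beta>0$ small enough, so that

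$$a_j^2:=\beta G_j/k_j\le\omega(\tau_j)^2.\tag{3.3}$$

Since $k_{j+1}\le\frac52k_j$, all indices are active. Since $G_j/k_j\ge1/j$, conditions (i)–(iii) hold. Also $k_j\ge2+3+\dots+G_j$, so $k_{j+1}/k_j\to1$.

*Step 2. The function.* Put $u_0=0$ and $u_j=u_{j-1}+a_jw_j$. For idle $j$ let $w_j=0$. For active $j$ let $w_j$ be given by Lemma 3.2 with

$$u=u_{j-1},\qquad K=4Aa_j/\tau_{j-1},\qquad\tau=\tau_j,\qquad\lambda=\lambda_j .$$

We have $K\lambda_j=4Aa_j/G_j\le1/4$. The hypothesis on the Hessian follows from the estimate

$$\|\nabla^2u_j\|\le2Aa_j/\tau_j\le2A\alpha(\tau_j)/\tau_j^2\tag{3.4}$$

at the preceding index. This estimate holds by induction, because $a_j/\tau_j$ is nondecreasing and at least doubles at each active index $j\ge2$.

By (a), the functions $u_j$ converge uniformly to a function $u$, and

$$|u-u_j|\le A\sum_{i>j}a_i\tau_{i-1}\le2A\alpha(\tau_j),\qquad j\ge0.\tag{3.5}$$

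We estimate $|u(sz+(1-s)z')-su(z)-(1-s)u(z')|$, where $0\le s\le1$ and $|z-z'|=r$. If $\tau_j<r\le\tau_{j-1}$, write $u=u_{j-1}+a_jw_j+(u-u_j)$. The three terms contribute at most

$$2Ar^2\frac{\alpha(\tau_{j-1})}{\tau_{j-1}^2}+A\omega(\tau_j)r+4A\alpha(\tau_j)\le7A\alpha(r).$$

If $r>1$, the same bound follows from (3.5) with $j=0$. Thus $u$ and $-u$ are $\alpha(\cdot)$-paraconvex.

For $x=(t,y_1,\dots,y_{n-1})$ put

$$f(x)=\sum_{i=1}^{n-1}u(t,y_i),\qquad f_j(x)=\sum_{i=1}^{n-1}u_j(t,y_i).$$

Then $f$ and $-f$ are $\alpha(\cdot)$-paraconvex. Below, $C$ denotes constants depending only on $n$. By (3.4) and (3.5), for every unit vector $e$,

$$\Big|\frac{f(x+\tau_je)-f(x)}{\tau_j}-\nabla f_j(x)\cdot e\Big|\le C\omega(\tau_j).$$

Therefore $\nabla f_j(x)$ is bounded if $x\in L(f)$, and convergent if $x\in D(f)$.

*Step 3. An almost increasing quantity.* Let

$$E_j(x)=\partial_tf_j(x)+\sum_{i=1}^{n-1}H(\partial_{y_i}f_j(x)).$$

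Put $\chi_j(x)=0$ if $j$ is active and $|\partial_yw_j(t,y_i)|<1/4$ for all $i$. Put $\chi_j(x)=1$ otherwise.

Fix $x\in L(f)$, and let $R=\sup_j|\nabla f_j(x)|$ and $c=H''(R)/32>0$. Expand $E_j(x)-E_{j-1}(x)$ by Taylor's formula. By (b), the terms linear in $\nabla w_j$ add up to at least $-Ca_j^2/G_j$. The remainder is at least $\frac12H''(R)a_j^2\sum_i|\partial_yw_j(t,y_i)|^2$. So, for active $j$,

$$E_j(x)-E_{j-1}(x)\ge a_j^2\big(c\chi_j(x)-C/G_j\big).\tag{3.6}$$

Put $N_m(x)=\sum_{j\le m}G_j\chi_j(x)$. We claim that

$$\liminf_{m\to\infty}N_m(x)/k_m=0\quad\text{for }x\in L(f).\tag{3.7}$$

Otherwise there are $\theta,B>0$ such that $B_m:=N_m(x)-\theta k_m\ge-B$ for all $m$. The numbers $b_j=a_j^2/G_j$ are nonincreasing, so summation by parts gives

$$\sum_{j\le m}a_j^2(\chi_j(x)-\theta)=\sum_{j<m}(b_j-b_{j+1})B_j+b_mB_m\ge-b_1B .$$

By (3.6) and (iii),

$$E_m(x)\ge\sum_{j\le m}a_j^2(c\theta-C/G_j)-O(1)\longrightarrow\infty .$$

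This contradicts the boundedness of $\nabla f_m(x)$ and proves (3.7).

*Step 4. The Hausdorff dimension.* Fix a dyadic unit cube $Q$ and $\theta>0$, and let

$$S_m(\theta)=\{x\in Q:\ N_m(x)\le\theta k_m\}.$$

Restrict $t$ to one dyadic interval of length $\tau_m$, and fix the values $\chi_1,\dots,\chi_m$. We count, generation by generation, the dyadic cubes which can contain $(y_1,\dots,y_{n-1})$.

A cube of side $\tau_{j-1}$ has $2^{(n-1)G_j}$ subcubes of side $\tau_j$. If $\chi_j=0$, then by (c) at most $(2AG_j)^{n-1}$ of them can occur, since $\tau_{j-1}=G_j\lambda_j$. Summing over the choices of $\chi_1,\dots,\chi_m$, we obtain at most

$$2^m\,2^{(n-1)\theta k_m}\prod_{j\le m}(2AG_j)^{n-1}=\tau_m^{-(n-1)\theta-o(1)}\tag{3.8}$$

cubes of side $\tau_m$. Here we used $G_j\to\infty$. Consequently, $S_m(\theta)$ is covered by $\tau_m^{-1-(n-1)\theta-o(1)}$ cubes of side $\tau_m$.

By (3.7), each point of $L(f)\cap Q$ belongs to infinitely many sets $S_m(\theta)$. Since $\sum\tau_m^\varepsilon<\infty$ for every $\varepsilon>0$, we get $\dim_H(L(f)\cap Q)\le1+(n-1)\theta$. For a section $t=\mathrm{const}$, (3.8) gives the bound $(n-1)\theta$. Now let $\theta\to0$.

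*Step 5. The packing dimension.* Suppose that (3.1) holds and the amplitudes are given by (3.3). Let $x\in D(f)\cap Q$ and $0<\theta<1$. For large $m$, let $l$ be the largest index with $k_l\le\theta k_m$. Summing (3.6) over $l<j\le m$, we obtain

$$E_m(x)-E_l(x)\ge\beta\Big(c\,\frac{N_m(x)-N_l(x)}{k_m}-\frac{Cm}{\theta k_m}\Big).$$

The left side tends to zero as $m\to\infty$, because $E_j(x)$ converges. Also $m/k_m\to0$ and $N_l(x)\le\theta k_m$. Hence $x\in S_m(2\theta)$ for all large $m$.

Since $k_{m+1}/k_m\to1$, each set $\bigcap_{m\ge m_0}S_m(2\theta)$ has upper box dimension at most $1+2(n-1)\theta$. These countably many sets cover $D(f)\cap Q$. Letting $\theta\to0$ completes the proof. ■

## 4. Lower estimates of the Hausdorff dimension

The number 1 in Theorem 3.1 cannot be lowered, even if nothing is assumed about $-f$.

**THEOREM 4.1** (compare Makarov, 1989, and Donaire, Llorente and Nicolau, 2014, for the two-sided condition). *Let $f$ be a continuous $\alpha(\cdot)$-paraconvex function on $\Omega\subset\mathbb R^n$. Then the orthogonal projection of $D(f)$ onto any line has Hausdorff dimension 1. In particular, $\dim_HD(f)\ge1$.*

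We construct a Cantor set in the manner of Makarov, replacing the stopping times by F. Riesz's rising sun construction.

Let $g$ be a continuous function on an interval, satisfying (1.1) with $C=1$. A nondegenerate interval $I=[a,b]$ is a *$\sigma$-arch* if $g(t)-\sigma t$ attains its minimum over $I$ at both endpoints. In that case (1.1) gives

$$|g(y)-g(x)-\sigma(y-x)|\le\alpha(|I|)\quad\text{for }x,y\in I.\tag{4.1}$$

We write $\frac12I$ for the middle half of $I$.

**LEMMA 4.2** *Suppose that $D(g)$ has measure zero. Let $I$ be a $\sigma_0$-arch, $0<\rho\le1/16$ and $\eta=|\sigma-\sigma_0|>\omega(|I|)/\rho$. Then there are finitely many nonoverlapping $\sigma$-arches $J\subset\frac12I$ such that $|J|\le\rho|I|$, $\sum|J|\ge|I|/16$, and*

$$|g(y)-g(x)-\sigma(y-x)|\le132\,\eta|y-x|\quad\text{for }x\in\tfrac12J,\ y\in I\setminus J.\tag{4.2}$$

*Proof.* Reflecting the variable if necessary, assume $\sigma>\sigma_0$. Let $I=[a,b]$, $\varphi(t)=g(t)-\sigma t$ and $m(t)=\min_{[a,t]}\varphi$. By (4.1),

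$$|\varphi(y)-\varphi(x)+\eta(y-x)|\le\rho\eta|I|\quad\text{for }x,y\in I.\tag{4.3}$$

Hence the measure $\mu=-dm$ has mass at most $2\eta|I|$, and each component of $\{\varphi>m\}$ has length at most $\rho|I|$. The closures of these components, except possibly one containing $b$, are $\sigma$-arches. Denote this family of arches by $\mathcal J$. On each $J\in\mathcal J$ we have $0\le\varphi-m\le\alpha(|J|)$.

If $x$ is a density point of $\{\varphi=m\}$, the last estimate gives $\varphi(y)-m(y)=o(|y-x|)$. The monotone function $m$ is differentiable almost everywhere, so $g$ is differentiable almost everywhere on $\{\varphi=m\}$. This set is therefore null. It follows that the members of $\mathcal J$ contained in $\frac12I$ have total length at least $3|I|/8$.

From these members we discard $J$ in two cases:

- $J$ is contained in an interval $K\subset I$ with $\mu(K)>32\eta|K|$;
- $J$ is contained in the closed $|\tilde J|/16$-neighbourhood of another $\tilde J\in\mathcal J$.

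In each case the discarded length is at most $|I|/8$. In the first case this is the weak type inequality, with constant 2, for the maximal function of $\mu$. From the remaining arches choose finitely many of total length at least $|I|/16$.

Let $J$ be one of them, $x\in\frac12J$ and $y\in I\setminus J$. If $y$ lies in the component containing $b$, then $|y-x|\ge\rho|I|$ and (4.3) gives (4.2).

Otherwise let $K$ be the smallest interval containing $J$ and $y$. Then $|K|\le4|y-x|$ and $|m(y)-m(x)|\le32\eta|K|$. If $y\in\tilde J\in\mathcal J$, then $|\tilde J|\le16|K|$. So the values of $\varphi-m$ at $x$ and $y$ lie between $0$ and $16\omega(|I|)|K|\le\eta|K|$. Thus $|\varphi(y)-\varphi(x)|\le33\eta|K|$, which gives (4.2). ■

*Proof of Theorem 4.1.* First we show that $\dim_HD(g)=1$ for every $g$ as above. We may assume that $D(g)$ is null. Then $g$ is convex on no interval, so there is a $\sigma_0$-arch $I_0$, for some $\sigma_0$, with $\omega(|I_0|)<\infty$.

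Fix $0<\rho<1/16$. Choose $\sigma_k\to0$ such that $\sigma_k\sigma_{k+1}\le0$ and $|\sigma_{k+1}|>\omega(\rho^k|I_0|)/\rho$. Repeated use of Lemma 4.2 gives generations of $\sigma_k$-arches of length at most $\rho^k|I_0|$. Let $P$ be the resulting Cantor set.

A point $x\in P$ lies in the middle halves of nested arches $I_0\supset I_1\supset\cdots$. For $y\in I_k\setminus I_{k+1}$,

$$|g(y)-g(x)|\le\big(|\sigma_{k+1}|+132|\sigma_{k+1}-\sigma_k|\big)|y-x| .$$

Thus $g'(x)=0$, and $P\subset D(g)$.

Define a probability measure $\nu$ on $P$ by dividing the mass of each arch among its successors in proportion to their lengths. An arch $J$ of generation $k$ has mass at most $16^k|J|/|I_0|$. If $K$ is an interval with $\rho^k|I_0|\le|K|<\rho^{k-1}|I_0|$, then $\nu(K)\le3\cdot16^k|K|/|I_0|$. The mass distribution principle gives

$$\dim_HP\ge1-\frac{\log16}{\log(1/\rho)} .$$

Letting $\rho\to0$, we get $\dim_HD(g)=1$.

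Now let $n\ge2$. Choose orthogonal coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ with the $t$-axis parallel to the given line, such that a cylinder $|t|\le r$, $|y|\le r$ lies in $\Omega$. Put

$$g(t)=\max_{|y|\le r}\big(f(t,y)-M|y|^2\big),$$

where $M$ is so large that all maximizers satisfy $|y|<r$. The function $g$ is continuous and satisfies (1.1). If $t_0\in D(g)$ and $y_0$ is a corresponding maximizer, then $g(t)+M|y|^2$ touches $f$ from above at $(t_0,y_0)$. By Lemma 2.1, $(t_0,y_0)\in D(f)$. So the projection of $D(f)$ contains $D(g)$. ■

Although the dimension in Theorem 3.1 does not depend on $n$, there is no such example in an infinite-dimensional Hilbert space.

**THEOREM 4.3** *Let $X$ be an infinite-dimensional superreflexive space and let $f$ be a continuous $\alpha(\cdot)$-paraconvex function on $\Omega\subset X$. Then $\dim_HD(f)=\infty$.*

*Proof.* By Enflo (1972) we may assume that the norm is uniformly smooth. The renorming only replaces $\alpha(t)$ by $\alpha(Ct)$.

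Let $B(c,r)$ be $(\delta,\ell)$-flat. As before assume $\ell=0$, and use the notation of the proof of Proposition 2.3. Choose $0<s<r/8$ so that $\omega(4s)\le\zeta$, and so that $\|\psi'(z)-\psi'(z')\|\le\zeta$ whenever $z,z'\in B(c,r)$ and $\|z-z'\|\le2s$. For the given $X$ and $\alpha$, the number $s$ depends only on $\delta$ and $r$. The maximality of $y$, (2.3) and (2.1) give

$$|f(y+h)-f(y)-f'(y)h|\le7\zeta\|h\|\quad\text{for }\|h\|\le2s.\tag{4.4}$$

Suppose that the points $y,\tilde y$ correspond to functionals $p,\tilde p$, and that $\|y-\tilde y\|\le s$. For $\|h\|=s$, estimate $f(\tilde y+h)-f(\tilde y)$ by (4.4), once at $y$ and once at $\tilde y$. This gives $\|f'(y)-f'(\tilde y)\|\le28\zeta$. By (2.3), $\|p-\tilde p\|\le31\zeta<\delta/2$.

The ball of radius $\delta$ in $X^*$ contains an infinite $\delta/2$-separated set. We therefore obtain infinitely many $s$-separated points $y$. The balls $B(y,s/8)$ lie in $B(c,r)$ and are at least $s/2$ apart. By (4.4) they are $(\delta/2,f'(y))$-flat, and by (2.2) we have $\|f'(y)-\ell\|\le46\delta$.

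Iterate this construction. The sequences $\delta_k=2^{-k}\delta$, $s_k$ and $r_{k+1}=s_k/8$ are fixed in advance. Hence we can give each ball of generation $k$ a finite number $N_k\ge s_{k+1}^{-k}$ of successors. By (2.2) and Lemma 2.4, the resulting Cantor set lies in $D(f)$.

Divide unit mass equally among successors. A set of diameter $d\in[s_{k+1}/2,s_k/2)$ meets at most one ball of generation $k+1$, so its mass is at most $1/N_k\le(2d)^k$. The mass distribution principle now applies with every exponent. ■

## 5. Differentiability almost everywhere and the packing dimension

Both results of this section rest on an estimate in one variable. In it, the one-sided bound (2.1) takes the place of the two-sided bound of Weiss and Zygmund (1959).

**LEMMA 5.1** *Let $g$ be continuous on $[-5,5]$, satisfy (1.1) with constant 1, and let $|g|\le\eta$. Put*

$$q_k(x)=2^k\big(g(x+2^{-k})-g(x)\big),\qquad V_m=\eta^2+\sum_{k=0}^m4^k\alpha(2^{-k})^2 .$$

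*Then, with an absolute constant $C$,*

$$\int_{-2}^2q_m^2\le CV_m,\qquad\int_{-1}^1\max_{0\le k\le m}4^k|g(x\pm2^{-k})-g(x)|^2\,dx\le CV_m.\tag{5.1}$$

*Proof.* We may assume $V_m<\infty$. Put

$$d_k(x)=2^k\big(g(x+2^{-k})+g(x-2^{-k})-2g(x)\big),$$

and let $\Delta_k$ be the $L^2$ norm of $d_k$ on $U_k=\{|x|\le3+2^{-k}\}$. Let $h=2^{-k-1}$ and $\varepsilon_k=2^{k+2}\alpha(2^{-k})$. By (2.1), the function $p=d_{k+1}+\varepsilon_k$ is nonnegative. Moreover,

$$d_k(x)+2\varepsilon_k=p(x)+\tfrac12p(x-h)+\tfrac12p(x+h).$$

Square this identity, omit the nonnegative mixed terms, and integrate over $U_k$. We get

$$\int_{U_k}(d_k+2\varepsilon_k)^2\ge\frac32\int_{U_{k+1}}p^2 .$$

Hence $\Delta_{k+1}\le\sqrt{2/3}\,\Delta_k+C\varepsilon_k$. Since $\Delta_0\le C\eta$, it follows that $\sum_{k\le m}\Delta_k^2\le CV_m$.

Next, integrate the identity

$$\tfrac12\big(q_{k+1}(x)^2+q_{k+1}(x+h)^2\big)=q_k(x)^2+\tfrac14d_{k+1}(x+h)^2$$

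over $W_k=\{|x|\le2+2^{-k}\}$. This gives $\int_{W_{k+1}}q_{k+1}^2\le\int_{W_k}q_k^2+\frac14\Delta_{k+1}^2$. Summation proves the first estimate in (5.1).

Up to sign, each quotient $2^k(g(x\pm2^{-k})-g(x))$ is an average of $q_m$ over consecutive points of $x+2^{-m}\mathbb Z$ adjacent to $x$ and lying in $[-2,2]$. The second estimate therefore follows from the Hardy–Littlewood maximal inequality in $\ell^2(\mathbb Z)$, integrated over $x$ modulo $2^{-m}$. ■

**THEOREM 5.2** *If (1.2) fails, then every continuous $\alpha(\cdot)$-paraconvex function on $\Omega\subset\mathbb R^n$ is differentiable almost everywhere.*

*Proof.* For $x\in\Omega$ and small $r$, apply Lemma 5.1 to $g(t)=f(x+rte_i)$, with the modulus $\alpha(rt)$. Since $\alpha$ is nondecreasing and the integral converges, the numbers $V_m$ are bounded. Hence $g\in W^{1,2}(-2,2)$, and $g$ is differentiable almost everywhere there. By Fubini's theorem, all partial derivatives of $f$ exist almost everywhere. Now use Lemma 2.2. ■

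**THEOREM 5.3** *Suppose that*

$$\liminf_{t\downarrow0}\omega(t)^2\log(1/t)=0.\tag{5.2}$$

*Then $\dim_PD(f)=n$ for every continuous $\alpha(\cdot)$-paraconvex function $f$ on $\Omega\subset\mathbb R^n$.*

*Proof.* The constants $C$ below depend only on $n$. Let $E$ be a compact set of upper box dimension less than $n$. Let $x\in D(f)$ and $\delta,R>0$ satisfy

$$|f(x+h)-f(x)-f'(x)h|\le\delta|h|\quad\text{for }|h|\le R.\tag{5.3}$$

We claim that there is $y\in D(f)\setminus E$ such that $|y-x|<R/2$ and

$$|f(y+h)-f(y)-f'(x)h|\le C\delta|h|\quad\text{for }|h|\le R/2.\tag{5.4}$$

We may assume $f(x)=0$ and $f'(x)=0$. For some $\gamma>0$ and all small $s$, the $s$-neighbourhood of $E$ has volume at most $s^\gamma$. Let $r\to0$ along a sequence realizing (5.2), and put

$$m=\Big\lceil\frac{n+1}{\gamma}\log_2\frac1r\Big\rceil,\qquad s=2^{-m}r .$$

Then $s^\gamma\le r^{n+1}$.

Apply Lemma 5.1 to the restrictions of $z\mapsto f(x+rz)/r$ to the segments of $[-5,5]^n$ parallel to the axes. Their modulus is $\alpha(rt)/r$. As $x\in D(f)$, we have uniformly

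$$V_m\le o(1)+(m+1)\omega(r)^2\longrightarrow0 .$$

By Fubini's theorem and Chebyshev's inequality, for small $r$ at least half of the points $c$ of the cube $x+[-r,r]^n$, in measure, satisfy

$$|f(c\pm2^{-k}re_i)-f(c)|\le\delta2^{-k}r\qquad(0\le k\le m,\ 1\le i\le n).$$

We can choose such a point $c$ with $\operatorname{dist}(c,E)>s$. We may also assume $\omega(2r)\le\delta$. Lemma 2.2 then gives

$$|f(c+h)-f(c)|\le C\delta\max(|h|,s)\quad\text{for }|h|\le r/\sqrt n.\tag{5.5}$$

In particular, $B(c,s)$ is $(C\delta,0)$-flat. Let $y$ be the point given by Proposition 2.3. Then $y\in D(f)\setminus E$ and $|y-x|\le2\sqrt n\,r$. The estimate (5.4) follows from (2.2) when $|h|\le s/2$, from (5.5) when $s/2\le|h|\le r/(2\sqrt n)$, and from (5.3) for the remaining $h$. This proves the claim.

Suppose now that $D(f)\subset\bigcup_kE_k$, where the $E_k$ are compact sets of upper box dimension less than $n$. Start from any $x_1\in D(f)$, and apply the claim successively with $x=x_k$, $\delta=2^{-k}$, $R=r_k$ and $E=E_k$ to obtain $x_{k+1}$. At each step choose $r_{k+1}\le r_k/4$ so small that (5.3) holds at the next step and $B(x_{k+1},r_{k+1})\cap E_k=\emptyset$.

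By (5.4), the derivatives $f'(x_k)$ converge. By Lemma 2.4, the common point of the balls belongs to $D(f)$. It belongs to no $E_k$, a contradiction. ■

Combining Theorems 3.1, 4.1, 5.2 and 5.3, we obtain

**COROLLARY 5.4** *Let $n\ge2$, let $\alpha$ be a regular modulus, and let $f$ range over the continuous $\alpha(\cdot)$-paraconvex functions on $\mathbb R^n$. The least value of $\dim_HD(f)$ is 1 if (1.2) holds, and $n$ otherwise. The least value of $\dim_PD(f)$ is 1 if (3.1) holds, and $n$ if (5.2) holds.*

**EXAMPLE 5.5** *Let $n\ge2$ and let, near zero,*

$$\alpha(t)=\frac{t\,(\log\log(1/t))^{b}}{\sqrt{\log(1/t)}} .$$

*If $b<-1/2$, then $D(f)$ always has full measure. If $-1/2\le b<0$, it can have Hausdorff dimension 1, but its packing dimension is always $n$. If $b>0$, both dimensions can equal 1.*

For $b=0$ the least Hausdorff dimension is 1. Our results do not determine the least packing dimension in this case, nor more generally when the lower limit in (5.2) is positive and finite.
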